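# A Quasi-Newton Quadratic Penalty Method for Analytic Problems without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a variant of the reduced BFGS penalty method of Coleman, Liu and Yuan. We assume real analytic data, a coercive penalty function and bounded iterates. The constraint gradients may be dependent, and stationary points need not be isolated. If the BFGS matrices and their inverses grow subexponentially in the number of penalty reductions, which a safeguard can enforce, then the whole sequence of iterates has finite length. Its limit is either an infeasible stationary point of the constraint violation, or a feasible point that is stationary on its stratum of the feasible set. In the second case a local error bound makes it a KKT point. With no safeguard and no hypothesis on the matrices, every inner loop is still finite, and all limit points of the outer iterates have the same stationarity properties.

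**Keywords:** equality constraints, quadratic penalty function, BFGS, degenerate constraints, Łojasiewicz inequality

## 1. Introduction

Quasi-Newton methods are often applied in situations that their convergence theory does not cover. This is especially true for the problem

$$\text{minimize }\{f(x):c(x)=0\},\qquad f:\mathbb R^n\to\mathbb R,\quad c:\mathbb R^n\to\mathbb R^m,\quad m<n. \tag{1.1}$$

Write

$$A(x)=[\nabla c_1(x)\cdots\nabla c_m(x)],\qquad V(x)=\tfrac12\|c(x)\|^2,\qquad p_\mu=f+V/\mu .$$

Coleman, Liu and Yuan [8] decrease $p_\mu$ along curves that follow the level sets of $c$, and maintain a BFGS matrix of order $d=n-m$. Their Theorems 3.1 and 3.2 state that all limit points are stationary and that the iterates converge. Besides smoothness and bounded iterates, these results use three hypotheses:

- $A(x)$ has uniformly full rank on a convex set containing the iterates.
- The BFGS matrices and their inverses are bounded. This is condition (3.34) of [8], which its authors note may fail.
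- For convergence of the whole sequence, the stationary points are isolated.

We analyze a variant of their method. Assuming analytic data, a coercive penalty function and bounded iterates, we prove the following without the first or third hypothesis.

- If the matrices and their inverses grow subexponentially in the outer index, then $\sum\|x_{k+1}-x_k\|<\infty$ (Theorem 3.2). An optional safeguard enforces this growth condition.
- With no condition on the matrices, and even if the update is never skipped, damped or reset, every inner loop terminates. Each limit point of the outer iterates is stationary for $V$. If it is feasible, it is stationary for $f$ on its stratum, and it is a KKT point whenever a local error bound holds there (Theorem 3.1).
- Again with no condition on the matrices, the whole sequence converges if a limit point of the outer iterates is a strict local minimizer (Theorem 3.3).

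The first result comes from tying the inner tolerance to the size of the penalty term. Every iterate that fails the resulting stopping test satisfies a Łojasiewicz inequality whose constants do not depend on $\mu$. An example in Section 3.1 shows that the tolerance $\mu^{1/2}$ of [8] would not suffice for this argument. The second result requires a choice of null-space basis that preserves an identity of the BFGS update while the coordinates move.

### 1.1. Related and supporting work

The curved path and the division into normal and tangential steps are taken from [8]. Byrd and Nocedal [7] analyze reduced Hessian methods under a positive curvature assumption.

The use of the Łojasiewicz inequality to prove convergence of descent iterates follows Absil, Mahony and Andrews [1]. For nonlinear constraints, Bolte and Pauwels [5] and Bolte, Sabach and Teboulle [6] prove convergence of the whole sequence under constraint regularity. The recent penalty analysis of Goyens and Grapiglia [13] concerns approximate KKT points.

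Without regularity, the usual conclusions concern subsequences. Andreani, Martínez and Svaiter [3] use a Łojasiewicz inequality for $V$ to control the penalty term, as we do in Theorem 3.1. Convergence to KKT points under an error bound is known for augmented Lagrangian methods [2]. We know of no earlier whole-sequence theorem for a nonconvex penalty method with $\mu\to0$ that needs neither regularity nor isolated limit points. The proof of Lemma 3.5 adapts Kurdyka's curve selection argument [15].

The unmodified BFGS method can fail on nonconvex functions [9, 10, 11, 19]. The standard remedy is to skip or alter updates [16], and this has been carried over to reduced Hessian methods [17]. For exact line searches, Pu and Yu [23] treat convergent sequences and Powell [22] treats two variables. Our trace and determinant estimates descend from these papers and from [21]. Our choice of basis resembles the locking condition of Huang, Gallivan and Absil [14].

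### 1.2. Organization

Section 2 describes the algorithm. Section 3 contains the convergence analysis, and Section 4 lists what remains open.

## 2. Algorithm

Norms are Euclidean or spectral. The iterations are numbered by $k$, and those with $\mu=\mu_i$ form *loop* $i$. We write $i(k)$ for the loop containing $k$. A loop ends at its first iterate satisfying

$$\|\nabla p_\mu(x)\|\le\varepsilon_\mu(x):=\max\{\mu^{1/2},\ \|c(x)\|/\mu^{1/2}\}. \tag{2.1}$$

This point is the *outer iterate* $x_i^*$. With $\varepsilon_i=\varepsilon_{\mu_i}(x_i^*)$ and a fixed $\rho\in(0,1)$, we then choose

$$\mu_i\min\{\rho,\varepsilon_i^{2/5}\}\le\mu_{i+1}\le\rho\mu_i. \tag{2.2}$$

If the multiplier estimates $c/\mu$ are bounded, then up to constants the tolerance is $\mu^{1/2}$ and the lower bound in (2.2) is $\mu_i^{6/5}$, as in [8].

At a given point we factor $A=YR$, where $[Y\ Z]$ is orthogonal and $Y$ has $m$ columns. The matrix $R$ may be singular. In all cases $A^TZ=0$.

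### 2.1. The descent curve

In loop $i$, a *chart* centered at $\bar x$ is a map

$$u(h)=\bar x+Zh+G\,[c(\bar x)-c(\bar x+Zh)],\qquad h\in\mathbb R^d. \tag{2.3}$$

Here $G$ is the pseudoinverse of $A(\bar x)^T$ after the singular values below $1/i$ have been set to zero. If none is removed, (2.3) is the change of variables of [8]. We have $\|G\|\le i$ and $Z^TG=0$, so $\|u(h)-\bar x\|\ge\|h\|$. Put $\varphi=p_\mu\circ u$. Then $\nabla\varphi(0)=Z^T\nabla p_\mu(\bar x)$.

Suppose $x_k=u(h)$, $g=\nabla\varphi(h)\ne0$, and $B$ is positive definite. For $\alpha>0$ define

$$s=-\alpha B^{-1}g,\qquad \delta=-g^Ts,\qquad \Delta=\varphi(h)-\varphi(h+s),\qquad \hat g=\nabla\varphi(h+s),\qquad y=\hat g-g .$$

Fix $0<\sigma<\omega<1$, and let $J_k$ be the least power of two exceeding $1+i(k)\log(k+2)$. We accept $\alpha$ if

$$\Delta\ge\sigma\delta,\qquad |\hat g^Ts|\le\omega\delta, \tag{2.4}$$

$$0\le\varphi(h)-\varphi(h+js/J_k)\le2\Delta\qquad(0\le j\le J_k). \tag{2.5}$$

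Conditions (2.4) are the strong Wolfe conditions. Condition (2.5) rejects a step that crosses a hill or passes a much lower point.

**Lemma 2.1.** *If $f$ and $c$ are continuously differentiable and $p_\mu$ is coercive, then some $\alpha>0$ satisfies (2.4) and (2.5).*

**Proof:** The function $\psi(\alpha)=\varphi(h-\alpha B^{-1}g)$ is bounded below and $\psi'(0)<0$. Hence there is a least $\alpha>0$ with $\psi'(\alpha)=\sigma\psi'(0)$. On $[0,\alpha)$ we have $\psi'<\sigma\psi'(0)<0$, and all the conditions follow. □

An acceptable step can be found by finitely many strong Wolfe searches [20, Section 3.5]. If the left inequality in (2.5) fails at a grid point, search again between zero and that point. This multiplies $\alpha$ by at most $1-1/J_k$. If the right inequality fails, search in $(0,\alpha)$ for a value no larger than the one at that grid point. This at least doubles $\Delta$. Since (2.4) keeps $\alpha$ away from zero and $\Delta$ is bounded, the process stops.

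By (2.4), $(1-\omega)\delta\le y^Ts\le(1+\omega)\delta$. Therefore the BFGS update

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts} \tag{2.6}$$

is positive definite.

After the step we *keep* the chart if

$$\Delta>2\delta\quad\text{and}\quad\|\hat g\|\ge\tfrac12\|\nabla p_\mu(u(h+s))\|. \tag{2.7}$$

The first inequality never holds when $\varphi$ is convex along the step.

When a new chart directly follows a tangential step with $\hat g\ne0$, we *align* its basis. This means multiplying $Z$ on the right by an orthogonal matrix so that $Z^T\nabla p_\mu$ becomes a positive multiple of $\hat g$. One Householder reflection suffices, and it does not depend on $B$.

### 2.2. The normal step

Let $N$ be the matrix $RR^T/\mu$ with its eigenvalues raised, where necessary, to $(1+\|R\|^2/\mu)/(i+1)$. Then

$$N\succeq I/(i+1),\qquad \operatorname{cond}(N)\le i+1. \tag{2.8}$$

The normal direction is $v=-YN^{-1}Y^T\nabla p_\mu(x)$. To *backtrack* along a direction $v$ is to move to $x+\alpha v$, with the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

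$$p_\mu(x+\alpha v)\le p_\mu(x)+\sigma\alpha\nabla p_\mu(x)^Tv.$$

### 2.3. The algorithm

**Algorithm 1.** Choose $x_0$, $\mu_1>0$, a nondecreasing sequence $\kappa_i\in[1,\infty]$, and a positive definite $B_0$ with $\|B_0\|,\|B_0^{-1}\|\le\kappa_1$. Set $i=1$. Iteration $k=0,1,\dots$ proceeds as follows, with $\mu=\mu_i$. The point and the matrix are carried over unless they are changed.

1. *Reduction.* If (2.1) holds at $x_k$, set $x_i^*=x_k$, choose $\mu_{i+1}$ by (2.2), increase $i$, drop any chart, and end the iteration.
2. If a chart has been kept, go to step 5. Otherwise factor $A(x_k)$.
3. *Normal step.* If $\|Y^T\nabla p_\mu(x_k)\|>\|Z^T\nabla p_\mu(x_k)\|$, backtrack along the normal direction and end the iteration.
4. Form the chart centered at $x_k$, aligned as in Section 2.1, and set $h=0$.
5. *Tangential step.* Using $B=B_k$, find $s$ satisfying (2.4) and (2.5), and compute $B_+$ from (2.6).
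   - If $\|B_+\|,\|B_+^{-1}\|\le\kappa_i$, set $x_{k+1}=u(h+s)$, $B_{k+1}=B_+$ and $h\leftarrow h+s$. Keep the chart exactly when (2.7) holds for this step.
   - *Safeguard.* Otherwise discard $s$ and the chart, backtrack along $-\nabla p_\mu(x_k)$, and set $B_{k+1}=I$.

The choice $\kappa_i\equiv\infty$ turns the safeguard off. By step 3 and (2.7), every tangential step has

$$\|g\|\ge\tfrac12\|\nabla p_\mu(x_k)\|>\tfrac12\mu^{1/2}. \tag{2.9}$$

## 3. Global convergence

We first prove that every loop is finite and describe the limit points (Theorem 3.1). We then prove convergence of the whole sequence (Theorems 3.2 and 3.3).

**Assumption 3.1.** The functions $f$ and $c$ are real analytic on $\mathbb R^n$, $p_{\mu_1}(x)\to\infty$ as $\|x\|\to\infty$, and the iterates lie in a closed ball $D$.

Every $p_{\mu_i}$ is then coercive. The letter $K$ denotes positive constants that may change from line to line.

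We call globally subanalytic sets and functions *definable*. This class contains the semialgebraic sets and the restrictions of $f$ and $c$ to balls, and it is closed under first-order definitions. We use four known facts. For (F1)–(F3) see [4, 12].

**(F1)** A definable set is a finite union of connected $C^1$ manifolds. The members of a definable family have a bounded number of connected components.

**(F2)** A definable family of nonempty sets has a definable selection. For small $t>0$, a definable function of $t$ is a convergent series in powers of $t^{1/l}$, for some integer $l$, with finitely many negative exponents.

**(F3)** Let $F_1,F_2$ be continuous and definable on a compact set, with $F_1^{-1}(0)\subset F_2^{-1}(0)$. Then $|F_2|^a\le K|F_1|$ for some $a\ge1$. Also, if $F$ is analytic and $F_*\in\mathbb R$, there is $\theta\in(\frac12,1)$ such that $|F(x)-F_*|^\theta\le K\|\nabla F(x)\|$ for all $x\in D$ with $F(x)$ sufficiently close to $F_*$.

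**(F4)** (Thom's condition for $V$; see [18].) The feasible points in an open ball containing $D$ can be partitioned into finitely many definable $C^1$ manifolds, called *strata*, with the following property. If $x_j\to x$ with $x$ in a stratum, and $\nabla V(x_j)/\|\nabla V(x_j)\|$ converges, then its limit is orthogonal to that stratum at $x$.

We fix such a partition, which does not depend on $f$. A feasible point is *stationary on its stratum* if $\nabla f$ is orthogonal to the stratum there. Every local minimizer in $D$ has this property. By (F1), $f$ takes finitely many values at such points. Moreover,

$$x_j\to x\in D,\quad c(x)=0,\quad\nabla p_{\mu_j}(x_j)\to0\quad\Longrightarrow\quad x\text{ is stationary on its stratum}. \tag{3.1}$$

Indeed, $\nabla V(x_j)/\mu_j\to-\nabla f(x)$, so either $\nabla f(x)=0$ or (F4) applies.

We begin with the matrices. To a positive definite $B$ and a vector $g\ne0$ we attach

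$$q=g^TB^{-1}g,\qquad w=B^{-1}g/q,\qquad E=B^{-1}-qww^T .$$

The matrix $E$ is positive semidefinite, satisfies $Eg=0$, and is unchanged when $g$ is rescaled.

**Lemma 3.1.** *Let $s=-\delta w$ with $\delta>0$, let $r=y^Ts>0$, and let $\hat g=g+y\neq0$. If $\hat q,\hat w,\hat E$ are attached to $B_+$ and $\hat g$, then*

$$\hat E+\hat q(\hat w-w)(\hat w-w)^T=E+rww^T .$$

**Proof:** Put $Q=I-w\hat g^T$. Expanding $QB_+^{-1}Q^T$ gives the left side. Next, $B_+^{-1}=SB^{-1}S^T+ss^T/r$ with $S=I-sy^T/r$. Since $\hat g^Ts=r-\delta$, we have $Qs=-rw$ and $QS=I-wg^T$. Hence $QB_+^{-1}Q^T$ also equals the right side. □

The next lemma says that a failing run with short steps contains long stretches in which every gradient is almost orthogonal to every step.

**Lemma 3.2.** *Let $B_0$ be positive definite. For all $k\ge0$, let $s_k=-\alpha_kB_k^{-1}g_k$ with $\alpha_k>0$, let $B_{k+1}$ be the update (2.6) of $B_k$ by $(s_k,y_k)$, and let $g_{k+1}=\beta_k(g_k+y_k)$ with $\beta_k>0$. Put $\delta_k=-g_k^Ts_k$. Suppose that, for some $\gamma\in(0,1)$ and $L>0$,*

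$$|(g_k+y_k)^Ts_k|\le\omega\delta_k,\quad \gamma\le\|g_k\|\le\gamma^{-1},\quad\|y_k\|\le L\|s_k\|,\quad s_k\to0,\quad\sum\delta_k<\infty .$$

*Then for all positive integers $M$ and $P$ there are infinitely many $k$ such that*

$$\max_{k\le j,l\le k+M}|g_j^Ts_l|\le\min_{k\le j\le k+M}\|s_j\|^P .$$

**Proof:** After dropping finitely many terms, we may assume $\|s_k\|\le\min\{1,\gamma/(2L)\}$. Attach $q_k,w_k,E_k$ to $B_k,g_k$, and set

$$r_k=y_k^Ts_k,\qquad\nu_k=\|w_k\|=\|s_k\|/\delta_k,\qquad T_k=1+\sum_{j<k}\|s_j\|\nu_j .$$

From $(1-\omega)\delta_k\le r_k\le L\|s_k\|^2$ we get $\nu_k^{-2}\le K\delta_k$. Thus $\sum\nu_k^{-2}<\infty$.

*Step 1: bounds in terms of $T_k$.* The logarithm of $\|g_j+y_j\|/\|g_j\|$ is at most $2L\|s_j\|/\gamma$ in absolute value. Put $b=\gamma^{-2}e^{2L/\gamma}$. By telescoping, the product of the $\beta_j$ over consecutive indices with $\sum\|s_j\|\le1$ lies in $[1/b,b]$.

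In Lemma 3.1 we have $\hat w=\beta_jw_{j+1}$, $\hat q=q_{j+1}/\beta_j^2$ and $\hat E=E_{j+1}$. Take traces, sum, and use $r_j\nu_j^2\le2\|s_j\|\nu_j$:

$$\operatorname{tr}E_k+\sum_{j<k}q_{j+1}\|\beta_jw_{j+1}-w_j\|^2\le KT_k. \tag{3.2}$$

The update reads $B_{j+1}=B_j-g_jg_j^T/q_j+y_jy_j^T/r_j$, and $\|y_j\|^2/r_j\le K\|s_j\|\nu_j$. Since also $\|g_k\|^2/q_k\le\operatorname{tr}B_k$, we obtain

$$\operatorname{tr}B_k+\sum_{j\le k}1/q_j\le KT_k. \tag{3.3}$$

Let $v_j=\|\beta_jw_{j+1}-w_j\|+1/q_{j+1}$. By (3.2), (3.3) and the Cauchy–Schwarz inequality, there is a fixed $K_0\ge1$ with

$$\sum_{j<k}v_j\le K_0T_k. \tag{3.4}$$

We have $|\beta_j\nu_{j+1}-\nu_j|\le v_j$. Multiplying by the partial products of the $\beta_j$ and summing gives

$$\nu_j\le b\nu_l+b^2\sum_{\min(j,l)\le t<\max(j,l)}v_t, \tag{3.5}$$

provided that the steps indexed in this sum have total length at most one.

Now put $e_k=\det(B_k^{-1})/q_k$. By the Schur complement formula, the restriction of $E_k$ to $g_k^\perp$ is the inverse of the compression of $B_k$ to $g_k^\perp$, and its determinant is $\|g_k\|^2e_k$. Its eigenvalues lie between $1/\operatorname{tr}B_k$ and $\operatorname{tr}E_k$. Also $\det B_{k+1}/\det B_k=r_k/(s_k^TB_ks_k)=r_kq_k/\delta_k^2$. Therefore

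$$(KT_k)^{-d}\le e_k\le(KT_k)^d,\qquad\frac{e_{k+1}}{e_k}=\frac{\delta_k^2}{r_kq_{k+1}}\le\frac{K\delta_k}{q_{k+1}}. \tag{3.6}$$

*Step 2: blocks on which the $\nu_j$ are comparable.* If $\sum\|s_k\|$ were finite, (3.4) and (3.5) would give $\nu_k\le KT_k$, and so $T_{k+1}\le(1+K\|s_k\|)T_k$. Then $T_k$ and $\nu_k$ would be bounded, contradicting $\sum\nu_k^{-2}<\infty$. Hence $\sum\|s_k\|=\infty$.

Let $\ell=1/(16b^2K_0)$. From some index $k_0$ on, divide the indices into consecutive blocks $I_1,I_2,\dots$, each of total step length in $[\ell,2\ell]$. Define

$$U_t=\max_{j\in I_t}\nu_j,\qquad\Lambda_t=\sum_{j\in I_t}v_j,\qquad S_t=U_1+\dots+U_t .$$

Then $\sum U_t^{-2}<\infty$. Moreover, $T_k\le T_{k_0}+2\ell S_t$ up to and including the first index after $I_t$.

Consider the contributions of the blocks $t\le t'$ to $S_{t'}$. By (3.4), those with $\Lambda_t>U_t/(2b^2)$ contribute at most $2b^2K_0T_{k_0}+S_{t'}/4$. Those with $U_t^3<S_t$ satisfy $U_t<S_{t'}U_t^{-2}$, so they contribute $o(S_{t'})$. Since $S_{t'}\to\infty$, infinitely many blocks are of neither kind.

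Let $I$ be such a block, taken as late as the following estimates require, and write $U$ for its $U_t$. By (3.5),

$$U/(2b)\le\nu_j\le U,\qquad 1/q_{j+1}\le U,\qquad T_{j+1}\le2U^3\qquad(j\in I).$$

*Step 3: a stretch inside the block.* Put $z_j=\|s_j\|/(Uq_{j+1})\le\|s_j\|$. By (3.6), $e_{j+1}/e_j\le Kz_j\le z_j^{1/2}$ on $I$. The product of these ratios is at least $(2KU^3)^{-2d}\ge U^{-7d}$. Hence

$$\sum_{j\in I}\log(1/z_j)\le14d\log U .$$

Let $\vartheta=1/(3dM+2P+1)$. At most $14d/\vartheta$ indices of $I$ have $z_j<U^{-\vartheta}$. The number of indices in $I$ tends to infinity, because $s_j\to0$. So $I$ contains consecutive indices $k-1,\dots,k+M$ with $z_j\ge U^{-\vartheta}$. For $k\le j\le k+M$ this gives

$$\|s_j\|\ge U^{-\vartheta},\qquad U^{-1}\le q_j\le U^{\vartheta-1},\qquad U^{-1-\vartheta}\le\delta_j\le U^{-1}. \tag{3.7}$$

*Step 4: comparison of the matrices.* Let $k\le j<k+M$. The inverse update formula in the proof of Lemma 3.1 gives

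$$\Big(g_j+\frac{\delta_j}{r_j}y_j\Big)^TB_j^{-1}\Big(g_j+\frac{\delta_j}{r_j}y_j\Big)\le q_{j+1}/\beta_j^2 .$$

With (3.7) and the triangle inequality, this yields $y_j^TB_j^{-1}y_j\le KU^{\vartheta-1}$. Consequently

$$\operatorname{tr}(B_j^{-1}B_{j+1})=d-1+\frac{y_j^TB_j^{-1}y_j}{r_j}\le U^{3\vartheta},\qquad\det(B_j^{-1}B_{j+1})=\frac{r_jq_j}{\delta_j^2}\ge1-\omega .$$

The eigenvalues of $B_j^{-1}B_{j+1}$ therefore lie in $[U^{-3d\vartheta},U^{3\vartheta}]$. It follows that $B_j\preceq U^{3dM\vartheta}B_l$ for all $j,l\in[k,k+M]$, and

$$|g_j^Ts_l|^2\le q_j\,s_l^TB_js_l\le U^{3dM\vartheta}q_j\delta_l^2/q_l\le U^{(3dM+1)\vartheta-2}\le U^{-1}.$$

Since $U^{-1/2}\le U^{-P\vartheta}$, the first bound in (3.7) completes the proof. □

Analyticity will exclude such stretches. Let $H$ be the ball $\|h\|\le\operatorname{diam}D$ in $\mathbb R^d$. It contains the chart coordinates of all iterates.

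**Lemma 3.3.** *Let Assumption 3.1 hold, and fix $i$ and $\mu=\mu_i$. There are a power of two $J$, an integer $M$ and constants $a\ge1$, $K$ with the following property. For every map (2.3) with $\bar x\in D$, $Z^TZ=I$, $Z^TG=0$ and $\|G\|\le i$, and for all $h,h',h_0,\dots,h_M\in H$,*

$$\|h'-h\|^a\le K\max_{0\le j\le J}|\varphi(h+j(h'-h)/J)-\varphi(h)|, \tag{3.8}$$

$$\min_{j\ne l}|\varphi(h_j)-\varphi(h_l)|^a\le K\max_{j,l}|\nabla\varphi(h_j)^T(h_l-h_j)|. \tag{3.9}$$

**Proof:** The parameters $(\bar x,Z,G)$ range over a compact semialgebraic set, and $\varphi$ is analytic in these parameters and $h$. By (F3), it suffices to show that each left side vanishes whenever the right side does. We then take the larger of the two exponents.

If $h'\ne h$, the function $\tau\mapsto\varphi(h+\tau(h'-h))$ is analytic and coercive. It takes the value $\varphi(h)$ at finitely many points of $[0,1]$. By (F1), their number is at most a fixed power of two $J$. The grid in (3.8) has $J+1$ points, so the right side is positive.

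For an affine subspace $\mathcal A$, consider the critical points of $\varphi|_{\mathcal A}$ that lie in $H$. Describing $\mathcal A$ by a point and an orthogonal projector shows that these sets form a definable family. By (F1), each has at most $M$ components, for a fixed $M$. The function $\varphi$ is constant on every connected manifold contained in such a set. It thus takes finitely many values on the set, and is constant on each component.

If the right side of (3.9) vanishes, then $h_0,\dots,h_M$ are critical points of $\varphi$ on their affine hull. Two of these $M+1$ points therefore have the same value. □

**Lemma 3.4.** *Under Assumption 3.1, every loop of Algorithm 1 is finite, for any choice of $\kappa_i\le\infty$.*

**Proof:** Suppose loop $i$ is infinite. The constants in this proof may depend on $i$ and $\mu=\mu_i$. All iterates of the loop satisfy $\|\nabla p_\mu\|>\mu^{1/2}$.

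The normal and safeguard directions are bounded, and their directional derivatives are negative and bounded away from zero. Since $\nabla p_\mu$ is Lipschitz on bounded sets, each of these steps decreases $p_\mu$ by at least a fixed positive amount. Hence all late steps are accepted tangential steps, and $\sigma\sum\delta_k\le\sum\Delta_k<\infty$.

The gradients $\nabla\varphi$ are bounded and $L$-Lipschitz on $H$, uniformly over the charts. As in Lemma 3.2, $\delta_k^2/\|s_k\|^2\le K\delta_k\to0$. If $\kappa_i<\infty$, then $\delta_k/\|s_k\|\ge\|g_k\|/\kappa_i^2$, which contradicts (2.9). So let $\kappa_i=\infty$.

For large $k$, $J$ divides $J_k$. Then (2.5) and (3.8) give

$$\|s_k\|^a\le K\Delta_k. \tag{3.10}$$

Thus $s_k\to0$, and $\hat g_k\ne0$ for large $k$. The vector $g_{k+1}$ equals $\hat g_k$ if the chart is kept. Otherwise alignment makes it a positive multiple of $\hat g_k$. Hence Lemma 3.2 applies to a tail of the loop.

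Take an integer $P>a^2$. There are arbitrarily late stretches $k,\dots,k+2M$ on which

$$|g_j^Ts_l|\le\varsigma^P,\qquad\text{where }\varsigma=\min_j\|s_j\|\to0 .$$

On a late stretch, (3.10) gives $\Delta_j\ge\varsigma^a/K>2\varsigma^P\ge2\delta_j$. So the first test in (2.7) always holds there.

If a new chart is formed in the stretch, then $\|g\|\ge\|\nabla p_\mu\|/\sqrt2$ at its center. During the remaining steps in that chart both gradients change by $o(1)$, while $\|\nabla p_\mu\|>\mu^{1/2}$. The second test in (2.7) therefore holds until the stretch ends. Thus the chart changes at most once, and some $M+1$ consecutive steps start at points $h_0,\dots,h_M$ of one chart.

The values of $\varphi$ at these points differ pairwise by at least $\varsigma^a/K$. On the other hand, $|\nabla\varphi(h_j)^T(h_l-h_j)|\le M\varsigma^P$. By (3.9), $\varsigma^{a^2}\le K\varsigma^P$, which is false for small $\varsigma$. □

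We can now describe the limit points. Write $p_k=p_{\mu_{i(k)}}(x_k)$ and $\lambda_i=c(x_i^*)/\mu_i$.

**Theorem 3.1.** *Let Assumption 3.1 hold. For any choice of $\kappa_i$, including $\kappa_i\equiv\infty$, the following statements are true.*

1. *$\mu_i\to0$, and $V(x_k)$ converges to a number $V_*$. Every limit point $x^*$ of $\{x_i^*\}$ satisfies $A(x^*)c(x^*)=0$. In particular, $V_*=0$ if $A$ has full column rank at one such point.*
2. *If $V_*=0$, then for some $\eta>0$*
$$\|\nabla f(x_i^*)+A(x_i^*)\lambda_i\|\le\varepsilon_i=O(\mu_i^\eta).$$
*Moreover, $p_k$ converges to a number $f_*$. Every limit point $x^*$ of $\{x_i^*\}$ is feasible, has $f(x^*)=f_*$, and is stationary on its stratum.*
3. *If, in addition, $\operatorname{dist}(x,c^{-1}(0))\le K\|c(x)\|$ near such a point $x^*$, then $\nabla f(x^*)+A(x^*)\lambda=0$ for some $\lambda$.*

**Proof:** Lemma 3.4 and (2.2) give $\mu_i\le\mu_1\rho^{i-1}\to0$. The quantity

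$$W_k=V(x_k)+\mu_{i(k)}\big(f(x_k)-\min_Df\big)\ge0$$

increases neither in a step nor in a reduction. It converges to some $V_*$, and so does $V(x_k)$. At $x_i^*$, (2.1) gives

$$\|\nabla V\|\le K\mu_i+\mu_i^{1/2}\|c\|\to0 . \tag{3.11}$$

Since $\nabla V=Ac$, part 1 follows.

Let $V_*=0$. By (F3) and (3.11), at late outer iterates either $\|c\|^{2\theta}\le K\mu_i$ or $\|c\|^{2\theta-1}\le K\mu_i^{1/2}$. Since $0<2\theta-1<\theta$, both cases give $\|c\|^2\le K\mu_i^{1/\theta}$. Hence $\varepsilon_i=O(\mu_i^\eta)$ with $\eta=(1/\theta-1)/2$.

The sequence $p_k$ increases only at reductions. By (2.2), the increase at $x_i^*$ is at most

$$\frac{V(x_i^*)}{\mu_{i+1}}\le\frac{\varepsilon_i^2}{2\min\{\rho,\varepsilon_i^{2/5}\}}=O(\varepsilon_i). \tag{3.12}$$

These increases are summable and $p_k$ is bounded below, so $p_k\to f_*$. Since $V(x_i^*)/\mu_i\le\varepsilon_i^2/2$, also $f(x_i^*)\to f_*$. Now (3.1) completes part 2.

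For part 3, pass to a subsequence with $x_i^*\to x^*$. Expand $c$ about $x_i^*$, evaluate at a nearest feasible point, and take the inner product with $c(x_i^*)$. The error bound gives $\|c\|^2\le K\|Ac\|\|c\|+K\|c\|^3$ at $x_i^*$. Hence, for large $i$ in the subsequence,

$$\|\lambda_i\|\le K\|A\lambda_i\|\le K(\|\nabla f\|+\varepsilon_i).$$

Any limit point of these $\lambda_i$ is a multiplier. □

To sum the step lengths we need a gradient inequality that is uniform in $\mu$. Define

$$\mathcal R(x,\mu)=\max\{\|\nabla p_\mu(x)\|,\ \varepsilon_\mu(x)\}.$$

**Lemma 3.5.** *Let $f$ and $c$ be analytic, and let $f_*\in\mathbb R$. There are $\theta\in[\frac12,1)$ and $\zeta,K>0$ such that*

$$|p_\mu(x)-f_*|^\theta\le K\mathcal R(x,\mu)$$

*for all $x\in D$ and $\mu>0$ with $|p_\mu(x)-f_*|\le\zeta$.*

**Proof:** Recall that $f$ takes finitely many values at points that are stationary on their strata. Choose $\zeta$ so that none of these values, except possibly $f_*$, is within $2\zeta$ of $f_*$. For $t>0$ let

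$$\mathcal S_t=\{(x,\mu):x\in D,\ \mu>0,\ \mathcal R(x,\mu)\le t,\ |f(x)-f_*|\le2\zeta\}.$$

Let $\Omega(t)$ be the supremum of $|f(x)-f_*|$ over $\mathcal S_t$, with $\Omega(t)=0$ if $\mathcal S_t$ is empty. The function $\Omega$ is definable and nondecreasing. We claim that $\Omega(t)=O(t^{1+\tau})$ as $t\to0$, for some $\tau\in(0,1]$.

This is clear if $\Omega$ vanishes somewhere. Otherwise (F2) gives a definable curve $(x(t),\mu(t))\in\mathcal S_t$ with $|f(x(t))-f_*|\ge\Omega(t)/2$. The curve $x(t)$ is bounded, so it has a limit $x(0)$. We have $\|c(x(t))\|\le t^2$ and $\nabla p_{\mu(t)}(x(t))\to0$. By (3.1), $x(0)$ is stationary on its stratum, and hence $f(x(0))=f_*$.

The series expansions in (F2) give, for some $\tau\in(0,1]$,

$$\|x'(t)\|=O(t^{\tau-1}),\qquad\Big|\frac{d}{dt}V(x(t))\Big|\le\frac{K\,V(x(t))}{t}.$$

On the curve, $\|\nabla p_\mu\|\le t$ and $V/\mu\le t^2/2$. Therefore

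$$\frac{d}{dt}f(x(t))=\nabla p_{\mu(t)}(x(t))^Tx'(t)-\frac1{\mu(t)}\frac{d}{dt}V(x(t))=O(t^\tau)+O(t).$$

Integration proves the claim.

Now let $|p_\mu(x)-f_*|\le\zeta$ and put $t=\mathcal R(x,\mu)$. If $t$ is small, then $(x,\mu)\in\mathcal S_t$, and $|p_\mu(x)-f_*|\le\Omega(t)+t^2/2\le Kt^{1+\tau}$. If $t$ is bounded away from zero, the last bound holds after increasing $K$. Take $\theta=1/(1+\tau)$. □

Suppose $V_*=0$. At $x_i^*$ we have $\mathcal R=\varepsilon_i$, so Lemma 3.5 gives $|p_k-f_*|=O(\varepsilon_i)$ at the end of loop $i$. By (3.12), the same estimate holds at the start of loop $i+1$. Since $p_k$ is monotone within each loop,

$$|p_k-f_*|=O(\rho^{\eta\,i(k)}). \tag{3.13}$$

This estimate uses no hypothesis on the matrices.

Let $b_i$ be the largest of the numbers $\|B_k\|$ and $\|B_k^{-1}\|$ over the iterations of loop $i$, including its final reduction. Condition (3.34) of [8] says that $b_i$ is bounded.

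**Theorem 3.2.** *Let Assumption 3.1 hold, and suppose that $\log b_i=o(i)$. This condition is automatic if the $\kappa_i$ are chosen finite with $\log\kappa_i=o(i)$. Then*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty .$$

*The whole sequence converges to a point $x^*$, to which Theorem 3.1 applies, and $\|x_k-x^*\|=O(\xi^{i(k)})$ for some $\xi\in(0,1)$. If $A(x^*)$ has full column rank, then $c(x_k)\to0$ and $Z(x_k)^T\nabla f(x_k)\to0$.*

**Proof:** The algorithm ensures $b_i\le\kappa_i$, which justifies the second sentence of the theorem.

For a step in loop $i$, let $\mu=\mu_i$ and $\Delta_k=p_\mu(x_k)-p_\mu(x_{k+1})>0$. We first show that

$$\|x_{k+1}-x_k\|\le\Gamma_i\min\Big\{\frac{\Delta_k}{\|\nabla p_\mu(x_k)\|},\ \Delta_k^{1/2}\Big\},\qquad\Gamma_i=K\,i\,b_i^2=e^{o(i)}. \tag{3.14}$$

For a normal step, the backtracking condition, (2.8) and $\alpha\le1$ give

$$\Delta_k\ge\frac{\sigma}{i+1}\max\big\{\|Y^T\nabla p_\mu(x_k)\|\,\|x_{k+1}-x_k\|,\ \|x_{k+1}-x_k\|^2\big\},$$

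and $\|Y^T\nabla p_\mu\|\ge\|\nabla p_\mu\|/\sqrt2$. A safeguard step is treated in the same way.

For a tangential step, $\delta_k\ge\|g_k\|\|s_k\|/b_i^2$ and

$$\|s_k\|^2/b_i\le s_k^TB_{k+1}s_k=y_k^Ts_k\le2\delta_k.$$

The chart is $Ki$-Lipschitz on $H$. Together with (2.4) and (2.9), these facts prove (3.14).

*The case $V_*=0$.* Put $z_k=p_k-f_*$, and consider a late step. The test (2.1) fails at $x_k$, so $\mathcal R(x_k,\mu)=\|\nabla p_\mu(x_k)\|$. Lemma 3.5 gives $|z_k|^\theta\le K\|\nabla p_\mu(x_k)\|$. Also $\Delta_k^{1/2}\le\Delta_k^{1-\theta}$, because $\Delta_k\le1$ and $\theta\ge\frac12$. Hence

$$\|x_{k+1}-x_k\|\le\frac{K\Gamma_i\Delta_k}{\max\{|z_k|,\Delta_k\}^\theta}\le K\Gamma_i\int_{z_{k+1}}^{z_k}|z|^{-\theta}\,dz .$$

The last inequality holds whatever the signs of $z_k$ and $z_{k+1}$, since $|z|\le2\max\{|z_k|,\Delta_k\}$ on the interval of integration. Within one loop these intervals do not overlap. By (3.13), the steps of loop $i$ have total length $O(\Gamma_i\rho^{\eta(1-\theta)i})$.

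*The case $V_*>0$.* Put $z_k=W_k-V_*$, which is nonnegative and nonincreasing. By (F3) applied to $V$, there is $\theta\in(\frac12,1)$ such that, for large $k$,

$$z_k^\theta\le K(\|\nabla V(x_k)\|+\mu^\theta)\le K(\mu\|\nabla p_\mu(x_k)\|+\mu^{1/2}).$$

At an outer iterate the right side is $O(\mu^{1/2})$. By monotonicity, $z_k=O(\rho^{i(k)/2})$ for all $k$.

At a step, $\mu\|\nabla p_\mu(x_k)\|>\mu^{1/2}\|c(x_k)\|$, and $\|c(x_k)\|$ has a positive limit. So $z_k^\theta\le K\mu\|\nabla p_\mu(x_k)\|$. Since $z_k-z_{k+1}=\mu\Delta_k$, (3.14) gives

$$\|x_{k+1}-x_k\|\le K\Gamma_i\frac{z_k-z_{k+1}}{z_k^\theta}\le K\Gamma_i\int_{z_{k+1}}^{z_k}z^{-\theta}\,dz .$$

The steps of loop $i$ therefore have total length $O(\Gamma_i\rho^{(1-\theta)i/2})$.

In both cases $\Gamma_i=e^{o(i)}$ implies that loop $i$ has length $O(\xi^i)$ for some $\xi<1$. This proves the finite length and the rate.

If $A(x^*)$ has full column rank, then $x^*$ is feasible and the error bound holds there. By Theorem 3.1, $x^*$ is a KKT point. The last assertion follows because the projector onto the null space of $A(x)^T$ is continuous at $x^*$. □

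At a strict local minimizer, convergence of the whole sequence needs no growth condition.

**Theorem 3.3.** *Let Assumption 3.1 hold, with any choice of $\kappa_i\le\infty$. If a limit point $x^*$ of $\{x_i^*\}$ is a strict local minimizer of (1.1), then $x_k\to x^*$.*

**Proof:** The point $x^*$ is feasible, so $V_*=0$ and $p_k\to f(x^*)$. Fix a small $r>0$, and consider the shell $r\le\|x-x^*\|\le2r$. At its feasible points $f>f(x^*)$. By compactness, there is $\zeta>0$ such that $p_\mu\ge f(x^*)+\zeta$ on the whole shell for all small $\mu$. Hence no late iterate lies in the shell. By (2.5), neither does any grid point $u(h+js/J_k)$ of a late tangential step.

Consecutive grid points are at distance at most $K\,i(k)/J_k\to0$. Normal and safeguard steps satisfy $\|x_{k+1}-x_k\|^2\le(i(k)+1)\Delta_k/\sigma$, which tends to zero by (3.13). So late steps cannot cross the shell. The iterates visit the ball $\|x-x^*\|<r$ infinitely often, and therefore eventually stay in it. As $r$ was arbitrary, $x_k\to x^*$. □

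### 3.1. Remarks

**Boundedness and feasibility.** Suppose that $f$ is bounded below and $\|c\|$ is coercive. Then $p_{\mu_1}$ is coercive. The monotonicity of $W_k$, with $\inf f$ in place of $\min_Df$, also bounds the iterates. So analyticity is all that remains of Assumption 3.1.

By (F1), $V$ has finitely many critical values on $D$. Since $V_*$ is one of them and $V_*\le W_0$, we have $V_*=0$ whenever $W_0$ is below the least positive one.

**The tolerance.** Once the loops are finite, the proof of Theorem 3.2 uses nothing about the steps except (3.14). If the tolerance in (2.1) is replaced by $\mu^{1/2}$, a bounded sequence can satisfy (3.14) with constant $\Gamma_i$ and still diverge.

To see this, take variables $(v_1,v_2,t)$ and

$$f=-v_1-v_2,\qquad c_1=(1+(t-1)^2)v_1^2+(1+(t+1)^2)v_2^2,\qquad c_2=64v_1v_2 .$$

With $F=f+V$ we have $p_\mu(\mu^{1/3}v,t)=\mu^{1/3}F(v,t)$. We describe points by these scaled coordinates $(v,t)$.

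The set $Q=\{F\le-1/6\}$ is compact, and $v_1+v_2\ge1/6$ on it. It misses the plane $v_1=v_2$, on which $F\ge-3/32$. It thus splits into compact parts $Q_+$ and $Q_-$, according to the sign of $v_1-v_2$. For $|t|\le1.1$ they contain $(\frac14,0,t)$ and $(0,\frac14,t)$, respectively.

Short steepest descent steps on $p_\mu$ that start in $Q_\pm$ remain there and reach $\|\nabla p_\mu\|\le\mu^{1/2}$. At that point

$$|\partial_tF|=2c_1\big|\,t\|v\|^2-(v_1^2-v_2^2)\big|\le\mu^{1/6}.$$

For small $\mu$ this forces $t_0\le\pm t\le1.1$, with a fixed $t_0>0$.

Now reduce $\mu$ to $\mu^{6/5}$. The gradient of the penalty function becomes $\mu^{-1/5}((1,1,0)+o(1))$. Step to the listed point of the other part, in the new scaling and with the same $t$. This step is $-\mu^{1/3}((v,0)+o(1))$, and it decreases the penalty function by $\mu^{2/15}(V(v,t)+o(1))$. As $V$ is bounded away from zero on $Q$, the step satisfies (3.14) with a fixed constant. Repeating the construction makes $t$ alternate between $t\ge t_0$ and $t\le-t_0$.

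**Analyticity and coercivity.** Add to an unconstrained problem one variable, constrained to be zero. From a feasible start, with constant $Z$ and $\kappa_i\equiv\infty$, Algorithm 1 is then the ordinary BFGS method. The examples of Mascarenhas [19] and Dai [10] are convex along the search lines and use exact steps, so they satisfy (2.4) and (2.5) for small $\sigma$. The first shows that Lemma 3.4 fails for coercive $C^2$ data. The second shows that it fails for polynomial data without coercivity.

## 4. Discussion and concluding remarks

For analytic problems satisfying Assumption 3.1, Algorithm 1 converges to a single point without a rank condition and without isolated stationary points, provided that its matrices and their inverses grow subexponentially. A safeguard enforces this proviso. Stationarity of the outer limit points needs no condition on the matrices.

These results concern a variant of the method in [8]. We have changed the stopping test, the normal step and the path search, truncated the pseudoinverse, and prescribed when the chart is renewed and how its basis is aligned. We also assume more smoothness than [8].

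Some questions remain open. Without the safeguard or the growth condition, we have not shown that every limit point of the inner iterates is stationary, except in the setting of Theorem 3.3. The rate in Theorem 3.2 counts outer iterations and is not a bound on function evaluations. We have not studied superlinear convergence, and we report no numerical experiments.
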